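# Framed Expectations: The Power of Constant Frames for Recursive Probabilistic Programs with Finite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected potential method of Ngo, Carbonneaux and Hoffmann handles recursion with finitely many procedure specifications, each of which may be shifted by a constant frame. This paper studies what such derivations can prove and how many specifications they need, for programs that have finitely many data states and iterate by recursion.

For programs without nondeterminism whose call sites are split by state, we identify the infimum of the derivable bounds exactly. It is the expected cost in a semantics where calls that can tick denote a least fixed point and calls that cannot tick denote a *greatest* fixed point. In this class the method is therefore arbitrarily precise under almost-sure termination, even if the expected runtime is infinite. Without the termination assumption, it is undecidable whether any bound is derivable, even for programs of expected cost at most 3/2.

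For programs with $s\ge2$ states and a uniformly bounded expected number of calls, with or without nondeterminism, $N$ specifications achieve an error of $O(N^{-1/(s-1)})$. No larger exponent holds for all such programs.

## 1 Introduction

The expected potential method [1] bounds the expected cost of a probabilistic program by annotating it with potential functions. Its rules generate only linear constraints, so an LP solver can find the annotations.

Procedure calls are the point where linearity takes some care. The method keeps a finite context $\Delta$ of specifications, possibly several per procedure, and uses the rule

$$\frac{\{u\}\ P\ \{v\}\in\Delta\qquad x\in\mathbb Q_{\ge0}}{\{u+x\}\ \mathsf{call}\ P\ \{v+x\}}\quad(\text{Q:Call}).$$

The constant $x$ is the *frame*. A recursive procedure runs under infinitely many stacks, and this rule has to serve them all with finitely many specifications. How much does one gain by allowing more of them? And what does the analysis compute in the limit?

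The limit need not be the expected cost. In Figure 1, `Tree` returns with probability $1/3$, the least root of $z=\frac14+\frac34z^2$. The expected cost of `Retry` is thus $1/2$. The program has no variables, yet no context of any size yields a finite bound for it.

```
Tree:   skip ⊕_{1/4} { call Tree; call Tree }
Retry:  call Tree; tick(1); call Retry
```
*Figure 1. A program of expected cost 1/2 with no derivable bound.*

We answer both questions for programs with finite data. There every potential function is expressible, so any loss of precision is due to the call rule. The central observation is that a finite derivation gives the configurations a *discrete* set of potentials. A non-negative supermartingale with discrete values eventually stops moving. Deep inside a recursion that does not tick, the derivation must therefore provide for every possible return, however unlikely.

Our contributions are the following. All of them concern programs with finite data and loop-free procedure bodies.

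- We determine the infimum of the derivable bounds for programs without nondeterminism whose calls are split by state (Theorem 5.1). For almost surely terminating programs of this kind it is the true cost (Corollary 5.2).
- When the expected number of calls is uniformly bounded, we find the optimal exponent, $1/(s-1)$, for the error as a function of the number of specifications (Theorems 6.1 and 6.2).
- We prove that the existence of a derivation is undecidable, even without nondeterminism (Theorem 7.1). We also show that Corollary 5.2 fails if either syntactic restriction is dropped (Proposition 7.2).

## 2 Recursive programs with finite data

### 2.1 Syntax

The variables are global, and their valuations form a finite set $\Sigma$ of $s$ *states*. A program gives each of finitely many procedures a body

$$c::=\mathsf{skip}\mid\mathsf{tick}(q)\mid \mathit{id}=\mathit{expr}\mid c;c\mid c\oplus_pc\mid\mathsf{if}\ \mathit{expr}\ c\ \mathsf{else}\ c\mid\mathsf{if}\star c\ \mathsf{else}\ c\mid\mathsf{call}\ P.$$

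Here $q>0$ and $0<p<1$ are rational, and $c_1\oplus_pc_2$ runs $c_1$ with probability $p$. Sampling abbreviates nested uses of $\oplus$. Loops are written as tail calls, as in [3].

A program is *choice-free* if it does not contain $\mathsf{if}\,\star$. It is *split* if each call site is directly guarded by a test that determines the state. Any program can be split without changing its behaviour, by replacing each call with an $s$-way case distinction whose branches all make that call.

### 2.2 Executions and costs

**Entries.** An *entry* is a pair $e=(P,\sigma)$. Its execution runs $\mathsf{call}\ P$ from $\sigma$, with nondeterminism resolved by a scheduler that sees the history. This first call has depth 0. We write $\mathrm{Ret}(e)$ for the set of states in which some path of the execution returns.

**Cost.** $T(e)$ is the supremum, over schedulers, of the expected sum of ticks. A diverging run pays only for the ticks it executes. This is the value $\mathsf{ert}[\mathsf{call}\ P](0)(\sigma)$ in the soundness theorem of [1]. (The operational model in the appendix of [1] assigns $\infty$ to divergence. We follow $\mathsf{ert}$, since the rules derive the bound 0 for a tick-free infinite loop.)

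**Cut executions.** In the *$D$-cut execution*, a call of depth $D$ is not executed. If its entry is $e'$, the scheduler picks a return state from $\mathrm{Ret}(e')$. If that set is empty, the run ends without returning. A cut call that returns can be replaced by a terminating path, so cutting creates no new entries or return states.

**Backward evaluation.** Let $F=(F_e)$ be a family of monotone functions from vectors indexed by $\Sigma$ to numbers. For $e=(P,\sigma)$, evaluate the body of $P$ backwards from a final vector $v$, adding ticks, averaging at $\oplus$ and maximizing at $\star$. A call with entry $e'$ that is followed by the vector $w$ gets the value $F_{e'}(w)$. We write $\Psi(F)_e(v)$ for the result at $\sigma$. By backward induction, the optimal values of cut executions are iterates of $\Psi$.

## 3 Bounds from finitely many specifications

This section explains informally the two effects behind our results.

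### 3.1 Why more specifications help

Consider a procedure with one bit $b$. It picks $a\in\{0,1\}$ by branching and may call itself. After the call it ticks if $a=b=1$, and then resamples $b$ with probability $1/2$.

If the postcondition has the gap $v(1)-v(0)=g$, the inner call needs the gap $a+g/2$. The gaps needed at depth $n$ thus spell out the stack in binary. A frame cannot change a gap, so a finite context must round. With $s$ states, potentials modulo constants have $s-1$ dimensions. This is the source of the exponent in Section 6.

### 3.2 Why they do not always help

Take a specification $\{u\}$ `Tree` $\{v\}$ with $u$ finite. Its derivation gives each reachable configuration a potential. Since these values are discrete, they have a minimum. Potential does not increase on average, so all successors of a minimizing configuration are minimizing too. A return is always possible, so $v$ is the minimum and $u\ge v$.

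No specification can therefore record that `Tree` may fail to return. The analysis sees `Retry` as an endless sequence of ticks.

### 3.3 Limitations

Our results concern the derivation system, and not the heuristics by which the tool of [1] searches it. The positive results need finite data. The negative ones carry over to the integer language of [1] with any base functions, because a derivation there restricts to one over $\Sigma$. We give no implementation.

## 4 Derivation system

A *potential* is a vector in $(\mathbb Q_{\ge0}\cup\{\infty\})^\Sigma$. As in the soundness proof of [1], the value $\infty$ marks the states excluded by the logical context. We take the indicator functions of states as base and rewrite functions, so that weakening is the pointwise order. The rules of [1] then amount to the following.

A *specification* is a triple $(P,u,v)$, and a *context* $\Delta$ is a finite set of specifications. An *annotation* of $(P,u,v)$ puts a potential at every point of the body of $P$, with $u$ at the start and $v$ at the end, subject to two conditions.

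- At a step other than a call, in every state and for every nondeterministic choice, the potential is at least the cost of the step plus the expected next potential.
- A site $\mathsf{call}\ P'$ between potentials $w_{\rm in}$ and $w_{\rm out}$ names one $(P',u',v')\in\Delta$ and one frame $x\in\mathbb Q_{\ge0}$ such that $w_{\rm in}\ge u'+x$ and $v'+x\ge w_{\rm out}$.

A context is *valid* if each of its specifications has an annotation. For $e=(P,\sigma)$ define

$$B_N(e)=\inf\{u(\sigma):(P,u,v)\in\Delta,\ \Delta\text{ valid},\ |\Delta|\le N\},\qquad B_\infty(e)=\inf_NB_N(e).$$

**The potential of a configuration.** Fix a valid context, its annotations, and a specification for the first call. Each pending call site names the specification of the next call. Let $\Phi$ be the sum of the pending frames plus the current annotation at the current state. Three properties are immediate.

- **(P1)** The cost so far plus $\Phi$ is a supermartingale under every scheduler, provided the initial potential is finite. In particular $B_\infty\ge T$.
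- **(P2)** Suppose a call uses $(P,u,v)$ and the pending frames, including its own, sum to $y$. Then $\Phi=y+u(\sigma)$ on entry in $\sigma$, and $\Phi=y+v(\sigma')$ on exit in $\sigma'$.
- **(P3)** Below any bound, $\Phi$ takes only finitely many values. This holds because there are finitely many frames and they are non-negative.

## 5 The value computed by the analysis

In this section programs are choice-free. An entry is *live* if some path of its execution contains a tick, and *free* otherwise. Free entries call only free entries.

**Limit laws.** A *return law* is a subprobability vector on $\Sigma$. For free $e$, let $K(e)$ be the set of limit points of sequences $(\mu_j)$, where $\mu_j$ is the return law of the $j$-cut execution under some scheduler. Every $\mu\in K(e)$ is supported in $\mathrm{Ret}(e)$. It dominates the true return law, since a fixed terminating path is not cut when $j$ is large.

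For finite $v\ge0$, let $F^j_e(v)$ be the maximum of $\mu_j\cdot v$ over schedulers. With $\max\emptyset=0$, we have

$$F^0_e(v)=\max_{\sigma'\in\mathrm{Ret}(e)}v(\sigma'),\qquad F^{j+1}=\Psi(F^j)\le F^j .$$

Taking limit points of optimal laws gives

$$F^\infty_e(v):=\lim_jF^j_e(v)=\max_{\mu\in K(e)}\mu\cdot v .$$

All $F^j_e$ are 1-Lipschitz in the maximum norm, so $F^\infty$ is a fixed point of $\Psi$ on the free entries. By monotonicity it is the greatest fixed point below $F^0$. The true semantics is the least fixed point.

**Relaxed executions.** The *relaxed execution* runs live calls as usual. At a free call with entry $e'$, the scheduler picks $\mu\in K(e')$, and the return state is drawn from $\mu$ in one step. With the missing mass the run ends. Let $R(e)$ be the supremum of the expected cost of the relaxed execution.

**Theorem 5.1 (Value of the analysis).** *For every choice-free split program and every entry $e$, we have $B_\infty(e)=R(e)$. In particular, a finite bound is derivable if and only if $R(e)<\infty$.*

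*Proof.* For $\ge$, a variance estimate shows that valid specifications are sound for all laws in $K(e)$. For $\le$, we unfold the recursion to a finite depth and close the derivation with a frame. Appendices A and B give the details. ∎

**Corollary 5.2 (Completeness).** *If a choice-free split program terminates almost surely from $e$, then $B_\infty(e)=T(e)$.*

*Proof.* Every reachable free entry $e'$ terminates almost surely, so its probability of reaching depth $j$ tends to 0. Hence $K(e')$ contains only the true return law, and $R(e)=T(e)$. ∎

The corollary allows infinite expected runtime, as in a critical branching recursion that does not tick.

## 6 The number of specifications

A program has *bounded calls* if the expected number of calls is bounded uniformly over all entries and schedulers. The next theorem allows nondeterminism and does not need splitting.

**Theorem 6.1 (Rate of convergence).** *For every program with $s\ge2$ states and bounded calls there is $\delta>0$ such that, for every entry $e$,*
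$$B_N(e)-T(e)=O\big(N^{-\frac1{s-1}-\delta}\big).$$

The gain $\delta$ depends on the program and can be arbitrarily small.

**Theorem 6.2 (Optimality).** *For all $s\ge2$ and $\delta>0$ there is a choice-free program with $s$ states and bounded calls, and an entry $e$, such that*
$$B_N(e)-T(e)=\Omega\big(N^{-\frac1{s-1}-\delta}\big).$$
*The same holds after splitting the program.*

*Proof of both theorems.* The upper bound keeps the postconditions of shallow calls exact and rounds the others to a grid. The lower bound is a packing argument for a version of the program in Section 3.1. See Appendix C. ∎

In the worst case, then, one more decimal digit of precision multiplies the size of the context by about $10^{s-1}$.

## 7 Undecidability and incompleteness

By Theorem 5.1, divergence acts on the analysis like nondeterminism. Figure 2 shows how.

```
Maj:  { b = 1 ⊕_{1/2} b = 0 }
      ⊕_{3/11}
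      { call Maj;
        if (b) { call Maj; if (!b) call Maj }
        else   { call Maj; if (b)  call Maj } }
```
*Figure 2. A fair coin, or the majority of three recursive results.*

When `Maj` returns, $b$ is a fair bit. To the analysis, it always returns, and an adversary who sees the stack chooses its bias between $1/4$ and $3/4$. That is enough to encode the halting problem.

**Theorem 7.1 (Undecidability).** *From a Turing machine one can compute a choice-free split program and an entry $e$ with $T(e)\le3/2$, such that $B_\infty(e)<\infty$ if and only if the machine halts.*

Valid contexts can be enumerated, so the existence of a derivable bound is $\Sigma^0_1$-complete. For fixed $N$ it is decidable: choose which values are infinite and which specification each site names, then solve a linear program. Hence no computable function of the program bounds the number of specifications needed.

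Both syntactic restrictions in Corollary 5.2 are necessary.

**Proposition 7.2.**

1. *Some choice-free, almost surely terminating program that is not split has an entry with $T(e)=1/4$ and $B_\infty(e)\ge3/4$.*
2. *Take any sound proof system for upper bounds on $T$ whose theorems are recursively enumerable. There are a split program and an entry, almost surely terminating under every scheduler and with $T(e)\le1$, for which it proves no finite bound.*

Appendix D proves Theorem 7.1 and Proposition 7.2.

## 8 Related work

**Resource bound analysis.** Constant frames occur in the deterministic analysis of Carbonneaux, Hoffmann and Shao [2]. Ngo et al. [1] prove them sound for expected costs, building on the calculus of Olmedo et al. [3]. Avanzini, Moser and Schaper [4] automate expected-value analysis of recursive programs with logical variables in specifications. Chatterjee and Fu [5] prove ranking measure functions complete for bounded termination, in a language where callees pass no data back. In data-flow analysis over finite lattices, finitely many calling contexts give exact results [6]. We know of no earlier work that determines the limit of the constant frame rule or its rate of convergence.

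**Analysis of probabilistic pushdown systems.** Our choice-free programs are probabilistic pushdown automata, whose expected rewards were studied by Esparza, Kučera and Mayr [7]. The closest completeness result is due to Winkler and Katoen [8]. Their rational certificates, which are solutions of polynomial inequalities, bound return probabilities when the conditional expected runtime is finite, and bound the expected runtime when it is finite. Corollary 5.2 gives linear certificates for arbitrary ticks and needs only almost-sure termination. In exchange, our certificates need more unknowns as the precision grows.

With one exit and positive rewards, a single linear program is exact even under nondeterminism [9]. This corresponds to $s=1$. For several exits, Hahn et al. [10] abstract a stack by its vector of exit values, normalize it by a constant, and quantize it in their implementation. They obtain approximability under an assumption on the drift of the stack height. Theorem 6.1 uses the same abstraction. We add the closure into a finite derivation, the count and the matching lower bound. Exponents of the form one over the dimension are familiar from quantization theory [11].

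**Undecidability.** Pushing a word and running an automaton while popping it is the method of Etessami and Yannakakis for recursive Markov decision processes [12]. The simulation of integer weights by probabilities goes back to Turakainen [13], and the bistability of noisy majority to von Neumann [14]. In our reduction the program has no controller. The adversary comes from the proof rule.

## 9 Conclusion

On choice-free split programs with finite data, the constant frame rule computes a greatest fixed point for the calls that cannot tick and a least fixed point for the others. It is exact in the limit under almost-sure termination, and its success is undecidable in general. Under bounded calls, the worst-case cost of precision is set by the number of states.

We leave open whether allowing specifications to be scaled as well as shifted makes finite rational contexts complete for all choice-free split programs.

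## References

[1] V. C. Ngo, Q. Carbonneaux, J. Hoffmann. Bounded expectations: resource analysis for probabilistic programs. PLDI 2018. arXiv:1711.08847.

[2] Q. Carbonneaux, J. Hoffmann, Z. Shao. Compositional certified resource bounds. PLDI 2015.

[3] F. Olmedo, B. L. Kaminski, J.-P. Katoen, C. Matheja. Reasoning about recursive probabilistic programs. LICS 2016.

[4] M. Avanzini, G. Moser, M. Schaper. Automated expected value analysis of recursive programs. PLDI 2023.

[5] K. Chatterjee, H. Fu. Termination of nondeterministic recursive probabilistic programs. arXiv:1701.02944.

[6] M. Sharir, A. Pnueli. Two approaches to interprocedural data flow analysis. In *Program Flow Analysis*, 1981.

[7] J. Esparza, A. Kučera, R. Mayr. Quantitative analysis of probabilistic pushdown automata: expectations and variances. LICS 2005.

[8] T. Winkler, J.-P. Katoen. On certificates, expected runtimes, and termination in probabilistic pushdown automata. LICS 2023.

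[9] K. Etessami, D. Wojtczak, M. Yannakakis. Recursive stochastic games with positive rewards. ICALP 2008.

[10] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Recursive reinforcement learning. NeurIPS 2022.

[11] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[12] K. Etessami, M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. J. ACM, 2015.

[13] P. Turakainen. Generalized automata and stochastic languages. Proc. AMS, 1969.

[14] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[15] J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[16] T. Neary, D. Woods. Four small universal Turing machines. Fundamenta Informaticae, 2009.

## A Cutting the recursion

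Let $A\ge2$ bound the number of call sites in the program, and let $Q$ be the sum of all its tick amounts. One execution of a body directly makes at most $A$ calls and ticks at most $Q$.

We use this section in two settings. In Appendix B, executions are relaxed and only live calls count as calls. In Appendix C, executions are ordinary and a cut call may return *any* state. The proofs are the same in both.

Let $\mathcal E$ be a set of entries such that executions from $\mathcal E$, cut or not, call only entries in $\mathcal E$. Assume that uncut executions from $\mathcal E$ make at most $C$ calls in expectation under every scheduler, counting the first. Take $C\ge2$ and put $\theta=1-1/C$.

**Lemma A.1.** *There is $C'$ such that, for all $d\le D$ and every scheduler, a $D$-cut execution from $\mathcal E$*

1. *makes a call of depth $d$ with probability at most $C\theta^d$;*
2. *makes at most $C'(d+1)\theta^d$ calls in expectation from its first call of depth $d$ onward.*

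*Proof.* In an uncut execution, let $a_d$ be the expected number of calls of depth $d$, and let $r_d=\sum_{i\ge d}a_i$. Applying the assumption to each call of depth $d$ gives $r_d\le Ca_d$. Thus $r_{d+1}=r_d-a_d\le\theta r_d$, and $a_d\le C\theta^d$. A $D$-cut execution agrees with an uncut one until its first call of depth $D$. This proves (1).

Let $c_D$ be the supremum of the expected number of calls in $D$-cut executions from $\mathcal E$. The calls up to and including the first of depth $D$ contribute at most $C$. At that moment $D$ bodies are pending, and they make at most $A$ further calls at each depth $i=1,\dots,D$. A call of depth $i$ starts a $(D-i)$-cut execution. Hence

$$c_D\le C+AC\theta^DS_D,\qquad\text{where }S_D=\sum_{i<D}c_i .$$

So $S_{D+1}\le(1+AC\theta^D)S_D+C$. The product $\prod_D(1+AC\theta^D)$ converges, which gives $S_D=O(D)$ and then $c:=\sup_Dc_D<\infty$.

The same decomposition at the first call of depth $d$ bounds the quantity in (2) by $C\theta^d(Ad+1)c$. ∎

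**Lemma A.2.** *Fix $U\ge0$, and let $1\le d\le D$ and $\eta\ge0$. In a $D$-cut execution from $e\in\mathcal E$, charge a fee $U$ for each cut call and a fee $\eta$ for each call with depth in $[d,D)$. The expected total of ticks and fees exceeds the optimal uncut cost of $e$ by at most*
$$O(\eta\,d\,\theta^d+D\theta^D),$$
*with a constant independent of $d$, $D$, $\eta$ and the scheduler.*

*Proof.* The ticks before the first cut belong to an uncut execution. If a cut occurs and $X$ calls are made from then on, the later ticks and the fees $U$ total at most $QD+(Q+U)X$. The fees $\eta$ are paid only from the first call of depth $d$ onward. Apply Lemma A.1 at depths $D$ and $d$. ∎

## B Proof of Theorem 5.1

### B.1 Soundness for relaxed executions

**Lemma B.1.** *Let $(P,u,v)$ belong to a valid context for a choice-free program, and let $e=(P,\sigma)$ be free. Then $\mu\cdot v\le u(\sigma)$ for every $\mu\in K(e)$.*

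*Proof.* Assume $u(\sigma)<\infty$. Fix $M>0$ and put $\Phi'=\min(\Phi,M)$. By (P3), distinct values of $\Phi'$ differ by at least some $\gamma>0$.

Choose $n_0$ and $\kappa>0$ as follows. For every entry $e'$ and every $\sigma'\in\mathrm{Ret}(e')$, some path of fewer than $n_0$ steps and of probability at least $\kappa$ leads from $e'$ to an exit in $\sigma'$.

Run the $j$-cut execution of $e$ under any scheduler, with $j>n_0$. Say that a call with entry $e'$ is *flat* if, for every state in $\mathrm{Ret}(e')$, the exit value of $\Phi'$ given by (P2) is at most the entry value. Say that a call is *steep* if it is neither flat nor nested in a flat call.

Define a process $Z$ that equals $\Phi'$, except that it keeps its entry value during each outermost flat call until that call exits. Stop $Z$ at the time $\tau$ when a steep call of depth $j$ is entered, or when the run ends.

Outside flat calls, $Z$ is a supermartingale by (P1) and the concavity of $\min(\cdot,M)$. On leaving an outermost flat call it cannot increase. So $Z$ is a supermartingale in $[0,M]$, and

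$$\mu_j\cdot\min(v,M)\le u(\sigma)+M\,\mathbb P(\tau<\infty).\tag{1}$$

The function $\varphi(z)=z(2M-z)$ satisfies
$$\varphi(z')=\varphi(z)+2(M-z)(z'-z)-(z'-z)^2 .$$
Summing along the process gives $\mathbb E\sum_t(Z_{t+1}-Z_t)^2\le M^2$. The number $J$ of steps at which $Z$ increases therefore has $\mathbb EJ\le M^2/\gamma^2$.

Let $X$ count the steep calls of depth at most $j-n_0$ before $\tau$. Each has a return state with a higher value of $\Phi'$. With conditional probability at least $\kappa$, the call follows the chosen path to that state. The path is too short to be cut, and $Z$ increases somewhere on it. Any one step lies within $n_0$ steps after at most $n_0$ call entries. Hence $\kappa\,\mathbb EX\le n_0\,\mathbb EJ$.

If $\tau<\infty$, all calls pending at time $\tau$ are steep, so $X\ge j-n_0$. Consequently

$$\mathbb P(\tau<\infty)\le\frac{n_0M^2}{\kappa\gamma^2(j-n_0)} .$$

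Let $j\to\infty$ in (1), and then $M\to\infty$. ∎

By the lemma and (P2), a relaxed free call does not increase $\Phi$ in expectation, where an ended run has potential 0. So (P1) holds for relaxed executions, and $B_\infty(e)\ge R(e)$.

### B.2 Construction of derivations

For $e=(P,\sigma)$, write $(e,a,v)$ for the specification whose precondition is $a$ at $\sigma$ and $\infty$ elsewhere. We always take $v$ finite on $\mathrm{Ret}(e)$. Every context below includes the trivial specifications $(P,\infty,\infty)$. They are annotated by $\infty$ throughout and serve all unreachable call sites.

**Unfolding.** Suppose each $F_{e'}(w)$ is rational for rational $w$ and depends only on the restriction of $w$ to $\mathrm{Ret}(e')$. Then $(e,\Psi(F)_e(v),v)$ has an annotation that needs only finitely many call triples $(e',F_{e'}(w),w)$, all for entries that the body can call from $e$.

To see this, give each interior point its backward value on the states reachable there from $e$, and $\infty$ on the others. Since the program is split, each call site has at most one reachable state, so one triple suffices for it.

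**Free entries.** We claim that $(e,F^j_e(v),v)$ belongs to a valid context for every free $e$ and every $j$.

For $j=0$, let $Y$ consist of $0$, $\infty$ and the components of $v$. Take all $(e',F^0_{e'}(w),w)$ with $e'$ free and $w\in Y^\Sigma$ finite on $\mathrm{Ret}(e')$. To annotate one of them, give each reachable state at each point the maximum of $w$ over the states in which the rest of the body can return. Use $\infty$ on unreachable states. These potentials lie in $Y^\Sigma$ and do not increase along any step. No tick is reachable, and each reachable call site matches a member of the context with frame 0.

For larger $j$, unfold $j$ times. In particular $B_\infty(e)=0=R(e)$ for free $e$.

**Live entries.** Let $e_0$ be live with $R(e_0)<\infty$, and let $\mathcal E$ be the set of live entries reachable from it. The relaxed execution reaches each $e\in\mathcal E$ with positive probability, so $R(e)<\infty$.

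From every live entry some path leads to a tick. Limit laws dominate true laws, so the relaxed execution reaches a tick within some $n_1$ steps with probability at least some $\kappa_1>0$, whatever the scheduler does. Counting as in Lemma B.1,
$$\kappa_1\,\mathbb E[\text{number of live calls}]\le n_1\,\mathbb E[\text{number of ticks}].$$
Tick amounts are bounded below, so Appendix A applies to $\mathcal E$.

Fix $0<\varepsilon<1/2$ and an integer $U\ge1+\max_{e\in\mathcal E}R(e)$. By Lemma A.2 with $\eta=0$, there is $D\ge1$ for which the $D$-cut relaxed execution with fee $U$ costs at most $R(e)+\varepsilon$ for all $e\in\mathcal E$.

This optimal cost is computed by a finite backward evaluation. It uses $F^\infty_{e'}$ at free calls and $w\mapsto U+\max_{\mathrm{Ret}(e')}w$ at cut calls. Replace $F^\infty$ by $F^j$. These maps are 1-Lipschitz and converge pointwise to $F^\infty$. For large $j$ we thus obtain rational values $a_e\le R(e)+2\varepsilon\le U$.

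Let $0_e$ be 0 on $\mathrm{Ret}(e)$ and $\infty$ elsewhere. Start from the specifications $(e,a_e,0_e)$ for $e\in\mathcal E$, and unfold the live calls to depth $D$. This adds finitely many specifications. The free calls that remain are covered by the claim above. A cut call with entry $e'$ and postcondition $w$ is covered by $(e',a_{e'},0_{e'})$ with the frame $\max_{\mathrm{Ret}(e')}w$, because $a_{e'}\le U$.

The resulting context is finite and valid, so $B_\infty(e_0)\le R(e_0)+2\varepsilon$. ∎

## C Proofs for Section 6

### C.1 Upper bound

Let $\mathcal E$ be the set of all entries, and let cut calls return any state. Fix an integer $U\ge1+\max_eT(e)$. Take $1\le d\le D$ and a rational $\eta\in(0,1]$. Put $\eta_i=0$ for $i<d$ and $\eta_i=\eta$ otherwise. Define

$$W^D_e(v)=U+\max v,\qquad W^i=\Psi(W^{i+1})+\eta_i\quad(i<D).$$

Write $W^i_P(v)$ for the vector of these values over the entries of $P$. Each $W^i_P$ is monotone and commutes with adding constants. Lemma A.2 gives

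$$W^0_e(0)\le T(e)+O(\eta\,d\,\theta^d+D\theta^D).\tag{2}$$

So $W^0_e(0)\le U$ once $d$ is large. Lemma A.1(2) at depth 0 also gives $W^i_e(v)\le\max v+U'$ for all $i$, where $U'=(Q+U)C'$.

We build sets $V_0,\dots,V_{D-1}$ of vectors with minimum 0, starting from $V_0=\{0\}$. For every $v\in V_i$ and every $P$, the context contains $(P,\,W^i_P(v)-\eta_i,\,v)$. We annotate it by backward evaluation with $W^{i+1}$.

A site $\mathsf{call}\ P'$ in this annotation lies between $W^{i+1}_{P'}(w)$ and some vector $w$. There are two cases.

- If $i+1=D$, use $(P',W^0_{P'}(0),0)$ with the frame $\max w$.
- Otherwise use the frame $x=\min w$. Let $v'$ be $w-x$, rounded up to multiples of $\eta$ if $i+1\ge d$, and put $v'$ in $V_{i+1}$. Then $w\le v'+x\le w+\eta_{i+1}$. Hence $W^{i+1}_{P'}(v')-\eta_{i+1}+x\le W^{i+1}_{P'}(w)$, as the call rule requires.

The context is therefore valid.

For $i<d$ we have $|V_i|\le A^i$. Each level raises the largest component by at most $AU'+Q+1$, so all components are $O(D)$. For $i\ge d$ the vectors lie on the $\eta$-grid and have a zero component, so $|V_i|=O((D/\eta)^{s-1})$. The context thus has size

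$$O\big(A^d+D\,(D/\eta)^{s-1}\big).$$

Given a large $N$, choose $d=\lfloor\frac12\log_AN\rfloor$ and $D=\lceil\log^2N\rceil$, and take $\eta$ within a factor 2 of $D^3N^{-1/(s-1)}$. The size is $O(\sqrt N+N/D)$, which is eventually at most $N$. Moreover $\theta^d=O(N^{-2\delta})$ for some $\delta>0$, and $D\theta^D$ decays faster than any power of $N$. So (2) proves Theorem 6.1. ∎

### C.2 Lower bound

Let $\Sigma=\{1,\dots,s\}$ and fix a rational $p\in(0,1)$. There is one procedure $P$. With probability $1-p$ it resamples the state uniformly. Otherwise it branches uniformly on a vector $a\in\{0,1\}^s$ with $a_s=0$ and runs

```
call P;  if (a[state] == 1) tick(1);  { resample ⊕_{1/2} skip }
```

The expected number of calls is $1/(1-p)$, and the return state is uniform. All calls are entered in the initial state $\sigma$. Let a bar denote the mean of a vector's components. The cost $T$ satisfies $T=p\,(T+\mathbb E_a\bar a)$.

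Consider a valid context of size at most $N$, for this program or its split form. For a specification with $u(\sigma)<\infty$, the vector $v$ is finite, and the *loss* $\ell=u(\sigma)-\bar v-T$ is non-negative by (P1).

Suppose its annotation uses $(P,u_a,v_a)$, of loss $\ell_a$, and the frame $x_a$ at the call reached in branch $a$. Then

$$z_a:=v_a+x_a-\big(a+\tfrac12v+\tfrac12\bar v\big)\ge0,\qquad u(\sigma)\ge(1-p)\bar v+p\,\mathbb E_a[u_a(\sigma)+x_a].$$

Since $u_a(\sigma)+x_a=\ell_a+T+\bar z_a+\bar a+\bar v$, it follows that

$$\ell\ge p\,\mathbb E_a[\ell_a+\bar z_a].\tag{3}$$

Put $\pi(v)=(v_k-v_s)_{k<s}$. As $z_a\ge0$,

$$\big\|\pi(v_a)-\pi(a)-\tfrac12\pi(v)\big\|_\infty=\|\pi(z_a)\|_\infty\le s\,\bar z_a.\tag{4}$$

Follow the named specifications along a word $a^1,\dots,a^n$. Let $z^1,\dots,z^n$ be the slack vectors met and $v^n$ the last postcondition. By (4), $\pi(v^n)$ is within $s\sum_i\bar z^i$ of the point

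$$2^{-n}\pi(v)+\sum_{i=1}^n2^{i-n}\pi(a^i).$$

These $2^{n(s-1)}$ points are at distance at least $2^{1-n}$ from one another. The image under $\pi$ of each postcondition is thus closer than $2^{-n}$ to at most one of them.

Take $n=\lceil\log_2(2N)/(s-1)\rceil$. At least half of the words then have $\sum_i\bar z^i\ge2^{-n}/s$. Iterating (3) gives

$$u(\sigma)-T\ \ge\ \ell\ \ge\ \frac{(p/2)^n}{2s}\ =\ \Omega\big(N^{-\log_2(2/p)/(s-1)}\big).$$

Choosing $p$ close to 1 proves Theorem 6.2. ∎

## D Proofs for Section 7

### D.1 The majority procedure

By symmetry, `Maj` returns both bits with equal probability. Its return probability is therefore the least non-negative solution of $z=\frac3{11}+\frac4{11}(z^2+z^3)$. At $z=\frac13$ the right side is $\frac{97}{297}<\frac13$, so this probability is below $\frac13$.

Its cut executions always return. Let $p_j$ be the largest probability of $b=1$ in the $j$-cut execution. Majority is monotone, so the scheduler does best by maximizing this probability in each subcall. Hence

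$$p_0=1,\qquad p_{j+1}=\tfrac3{22}+\tfrac8{11}\,(3p_j^2-2p_j^3).$$

This map is increasing on $[0,1]$, and its fixed points are $\frac14,\frac12,\frac34$. So $p_j$ decreases to $\frac34$. By symmetry, the smallest probability of $b=1$ tends to $\frac14$.

### D.2 Runs as zeros of a series

A *series* over a finite alphabet $\Gamma$ is a function $h(a_1\cdots a_n)=\alpha M_{a_1}\cdots M_{a_n}\omega$, where the row vector $\alpha$, the matrices $M_a$ and the column vector $\omega$ have integer entries. Series are effectively closed under sums, differences and pointwise products. They include the indicators of regular languages, and the map from a word to the number that a homomorphic image of it denotes in a fixed base [15].

We use deterministic queue machines that start with an empty queue. Every step appends exactly one symbol. The control state determines whether the step also reads and removes the front symbol. The first step does not read, so the queue is never empty afterwards. These machines simulate Turing machines by rotating the configuration through the queue, as the clockwise machines of [16] do.

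Let a letter of $\Gamma$ be a transition of the machine, either marked or unmarked. Call a word *correct* if

1. its transitions form a path from the initial control state;
2. the marked letters form a prefix;
3. the symbols read by all its letters spell the same word as the symbols appended by its marked letters.

By induction on the position, a correct word follows the true run: each symbol read was appended at an earlier position, and (3) forces it to be that symbol. The number of marks equals the number of reads. So there is exactly one correct word of length $n$ if the machine makes at least $n$ steps, and none otherwise.

Encode the two words in (3) injectively as numbers, using non-zero digits. Let $g(w)$ be the square of their difference, plus 1 if (1) or (2) fails. Then $g$ is a series with values in $\mathbb N$, and its zeros are the correct words.

### D.3 Sampling a series

Given a series $h$, choose a rational $\rho\in(0,1)$ such that every row of $\rho\alpha$, $\rho M_a$ and $\rho\omega$ has absolute sum at most 1.

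A register holds a signed index or 0. To *apply* a matrix $M$ to the content $\pm i$, move to $\pm\operatorname{sgn}(M_{ik})\,k$ with probability $\rho|M_{ik}|$, and to 0 otherwise. The content 0 stays 0. Starting from $+1$ and applying $\alpha,M_{a_1},\dots,M_{a_n},\omega$ produces $y\in\{-1,0,1\}$ with

$$\mathbb Ey=\rho^{n+2}h(a_1\cdots a_n).$$

Consider the tick-free procedure

```
Word:  { call Maj; reg = +1; apply α }
       ⊕_{1/2}
       { branch uniformly on a ∈ Γ; call Word; apply M_a }
```

Read in the order of application, the word is $w$ with probability $\frac12(2|\Gamma|)^{-|w|}$. It is fixed before `Maj` is called, and the register's coins are tossed afterwards. Put $\lambda=\rho/(2|\Gamma|)$.

### D.4 Proof of Theorem 7.1

Take $h=1-g$. Then $|h(w)|=-h(w)+2\,[w\text{ is correct}]$. Therefore

$$S:=\sum_w\lambda^{|w|}|h(w)|\ \le\ S^*:=-\alpha\Big(I-\lambda\sum_aM_a\Big)^{-1}\omega+\frac2{1-\lambda},$$

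with equality if and only if the machine does not halt. The sums converge because the rows of $\lambda\sum_a|M_a|$ sum to at most $\frac12$.

Put $\beta=1+\rho^2S^*/4$, a computable rational that is at least 1. Our program is the split form of `Maj`, `Word` and

```
Main:  tick(1); call Word; apply ω, giving y;
       with probability (1 + (2b−1)·y)/(2β):  { call Main; call Main }
```

Let $e$ be any entry of `Main`. Between consecutive ticks a call of `Maj` must return. Thus $T(e)\le\sum_n3^{-n}=3/2$.

Now consider the $j$-cut execution of `Word`. With probability $1-2^{-j}$ the word $w$ has length below $j$. The scheduler then knows $w$, and its best choice gives $(2b-1)y$ the conditional mean
$$(2p_{j-|w|-1}-1)\,\rho^{|w|+2}\,|h(w)| .$$
By dominated convergence, the maximal mean of $(2b-1)y$ tends to $\rho^2S/4$. In the relaxed execution, the maximal probability that a call of `Main` branches is therefore

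$$p^*=\frac{1+\rho^2S/4}{2\beta}.$$

If the machine halts, then $p^*<\frac12$ and $R(e)\le\sum_n(2p^*)^n<\infty$. Otherwise the scheduler can make every call branch with probability exactly $\frac12$. The calls of `Main` then form a critical Galton–Watson tree, which is almost surely finite and has infinite expected size. So $R(e)=\infty$. Theorem 5.1 completes the proof. ∎

### D.5 Proof of Proposition 7.2

**(1)** Consider the program

```
Start: { m = 1 ⊕_{1/2} m = 0 }; call P
P:     if (m) { b = 1 ⊕_{1/4} b = 0 } else { b = 1 ⊕_{1/2} b = 0 };
       if (b) { call P; call P; if (m) tick(1) }
```

It terminates almost surely. The cost of `P` is $\frac12$ when $m=1$ and 0 when $m=0$, so `Start` costs $\frac14$.

Suppose a derivation gives a finite bound, and let $c$ be the largest finite value in its annotations. Every stack with $n$ pending recursive call sites of `P` is reachable with $m=1$. There $\Phi$ is finite, and it is at least $n$ because $n$ ticks are pending. So the frames on that stack sum to at least $n-c$. This sum depends only on the stack, so it is the same when $m=0$.

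When $m=0$, such a stack is reached with probability $t_n$, where $t_0=1$ and $t_{n+1}=t_n-t_n^2/2$. By induction, $t_n\ge1/(n+1)$. By (P1), the potential at the first call of `P` is at least $(n-c)/(n+1)$ for every $n$, and hence at least 1. The derived bound is thus at least $\frac12\cdot\frac12+\frac12\cdot1=\frac34$.

**(2)** Let $h(w)$ be $g(w)$, plus 1 unless $w$ ends in a halting transition. This series has values in $\mathbb N$, and it has a zero if and only if the machine halts.

In `Word`, replace `call Maj` by a nondeterministic choice of $b\in\{0,1\}$. Run a second register for the constant series 1, with the same $\rho$. It yields $y'\in\{0,1\}$ with mean $\rho^{|w|+2}$. Use the split form of

```
Main:  call Word; compute y and y′; if (b·y′ == 1) tick(1);
       with probability (1 − b·y)/2:  { call Main; call Main }
```

Let $X$ count the calls of `Main` that are due but have not started, so that initially $X=1$. Each round changes $X$ by $\pm1$. Given $w$ and $b$, the mean change is $-b\rho^{|w|+2}h(w)\le0$ and the mean cost is $b\rho^{|w|+2}$. A non-negative supermartingale converges, so $X$ reaches 0 almost surely under every scheduler.

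If the machine does not halt, then $h\ge1$. The cost plus $X$ is then a supermartingale, and $T(e)\le1$.

If it halts, choose $b=1$ exactly when $h(w)=0$. Then $X$ is a symmetric random walk, so the expected number of rounds is infinite. Each round has the same positive expected cost, so $T(e)=\infty$.

A sound, recursively enumerable system that bounded every program of the first kind would enumerate the non-halting machines, which is impossible. ∎
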